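# The Price of Unequal Throughputs in Spatiotemporal Online Allocation with Deadline Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatiotemporal online allocation with deadline constraints (SOAD), a player finishes one workload on $n$ points, each with its own throughput. Prices per unit of work vary online in $[L,U]$. The known bounds for SOAD do not depend on the throughputs, and they grow like $\sqrt\theta$ in $\theta=U/L$ when movement is free. We show that unequal throughputs change this rate. Without movement costs, the optimal competitive ratio is $\Theta\big(\sqrt{n\theta\ln(e\theta/n^3)}\big)$ for $4\le n\le\theta^{1/3}$, and $\Theta(\theta^{2/3})$ for larger $n$. The lower bound holds for randomized algorithms. A deterministic algorithm, Ladder, attains it, with an additive term for movement on any metric. We also determine the consistency-robustness trade-off up to constant factors. For long workloads, we find the leading constant of the optimal ratio for every set of throughputs. Our lower bounds show that the guarantees originally stated for SOAD cannot hold in their full generality.

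## 1 Introduction

We study the role of throughput in SOAD, a problem that Lechowicz et al. [1] introduced to model carbon-aware scheduling across data centers. A player must complete a unit workload within $T$ time slots. In each slot it sees the price of work at each of $n$ points, chooses one point, and decides how much to do there. Point $u$ can complete at most $c_u$ work per slot.

The competitive ratio stated in [1] is $O(\log n)\,\eta$. The logarithm comes from a tree embedding. The factor $\eta$ reduces to the classical ratio for online search, about $\sqrt{\theta/2}$, when movement is free. Throughputs enter only as normalizing constants.

However, a slow point uses up time, so a player close to the deadline may have to refuse it even when it is cheap. Since data centers differ in their hardware, we ask:

> *How much harder does SOAD become when the points **do not all run at the same speed**?*

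The second theme of [1] is the use of predictions, which raises a companion question:

> *How much worst-case protection can an algorithm keep while following **untrusted advice** on such points?*

### 1.1 Related work

For a single point without switching costs, SOAD is a minimization form of online search, whose optimal ratio is asymptotic to $\sqrt{\theta/2}$ [2, 3]. Switching costs were added in [4, 5], weighted $\ell_1$ spaces in [6], and general metrics in [1]. Both [6] and [1] allow unequal throughputs and state bounds that are independent of them. Both also study consistency and robustness in the sense of [7, 8].

A related systems literature schedules jobs on spot instances under a deadline. Wu et al. [9] propose keeping progress uniform in time, and Bhuyan et al. [10] obtain a ratio equal to the square root of the price ratio. The pacing step in Section 5 is in the spirit of [9].

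Our algorithms demand more work per unit of money as their spending grows. This idea comes from online knapsack and packing [11, 12], where the loss is logarithmic in the range of value densities. Here that range is unbounded, and the offline amount of work must be matched exactly. We know of no earlier competitive bound for SOAD or its precursors that quantifies the effect of unequal throughputs.

### 1.2 Contributions

The table summarizes our results when movement is free. The first three rows are tight up to constant factors. The last two are asymptotically exact as $\theta\to\infty$.

| Setting | Formula of [1], without its $O(\log n)$ factor | This paper |
|---|---|---|
| $4\le n\le\theta^{1/3}$ points | $\sqrt\theta$ | $\sqrt{n\theta\ln(e\theta/n^3)}$ |
| Any number of points | $\sqrt\theta$ | $\theta^{2/3}$ |
| Robustness at consistency $\alpha\in[2,\sqrt\theta]$, any number of points | $\theta/\alpha$ | $\theta$ |
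| Long workloads, two speeds with ratio $s<1$ | $\sqrt{\theta/2}$ | $\sqrt{\theta/(2-s)}$ |
| Long workloads, worst set of speeds | $\sqrt{\theta/2}$ | $\sqrt{\theta\ln\theta/8}$ |

Section 3 gives Ladder and the matching lower bound. Section 4 adds advice and gives the whole trade-off for every $n\ge4$.

Section 5 gives a closed formula for long workloads. It shows that $n$ arbitrarily close throughputs can raise the ratio by a factor approaching $\sqrt n$.

These lower bounds contradict the competitive and robustness guarantees of [1] for unequal throughputs, and Section 2.3 identifies the reason. They do not bear on the case of equal throughputs.

## 2 Problem Formulation, Challenges, and Preliminaries

### 2.1 The SOAD problem

We restate the model of [1] in units of work. The player knows:

- an $n$-point metric space $(X,d)$ and a starting point;
- throughputs $c_u\in(0,1]$ and a deadline $T$ with $c_{\max}T\ge1$;
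- price bounds $0<L<U$.

In slot $t$, prices $p_{t,u}\in[0,1]$ are revealed. The player picks one point $u$ and an amount of work $x\in[0,c_u]$, and pays $(L+(U-L)p_{t,u})x$. We call $p_{t,u}x$ the *excess* of this action. A slot is *idle* if $x=0$, *full* if $x=c_u$, and *partial* otherwise. The total work must reach $1$.

The player also pays the distance it travels. In addition, at each point $u$ it pays a fixed coefficient times the change in the work done at $u$ between consecutive slots. It starts and ends idle.

### 2.2 Background and assumptions

As in [1], these coefficients are at most $\tau$, distances satisfy $d(u,v)\le D\min\{c_u,c_v\}$, and $D+2\tau\le U-L$. A schedule with total work $1$ therefore pays at most $2\tau$ for changes in its rate of work.

An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}$ on every instance fixed in advance. It must meet the deadline with probability one, unless we say otherwise.

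*Advice* is a feasible schedule, revealed one slot at a time, whose cost is $\mathrm{ADV}$. An algorithm is *$\alpha$-consistent* if $\mathbb E[\mathrm{ALG}]\le\alpha\cdot\mathrm{ADV}$. It is *$\gamma$-robust* if it is $\gamma$-competitive for all advice.

### 2.3 Challenges

Take two points with throughputs $c$ and $(1-\varepsilon)c$, and no movement costs. All prices equal $1$ until the last $1/c$ slots, when the slower point drops to price $0$.

A player that has waited must use the faster point throughout, and pays $U$. The optimum does $\varepsilon$ work in advance and pays $L+\varepsilon(U-L)$. The ratio tends to $\theta$ as $\varepsilon\to0$.

The analysis in [1] bounds OPT from below by the algorithm's final price threshold. That step misses cheap slots that the optimum can use and the algorithm cannot. With equal throughputs, falling $\varepsilon$ behind costs at most $\varepsilon U$. Here it can cost nearly $U$, so the player must buy insurance against shortfalls of many sizes.

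### 2.4 Preliminaries

**Lemma 2.1.** *Every feasible schedule can be changed into one that has total work $1$, no larger excess, at most one partial slot, and the same location in each working slot. Such a schedule pays at most $2(D+\tau)$ for movement and switching if it stays in place while idle.*

*Proof.* Keep the locations and fill the slots in order of increasing price. Moving into a full slot costs at most $D$ times its work. Moving into the partial slot costs at most $D$. ∎

The next observation is a version of the folklore fact that $m$ points determine only $O(m)$ distance scales.

**Lemma 2.2.** *The positive differences among $m$ distinct reals lie in $m-1$ intervals of the form $(G/2,G]$.*

*Proof.* Sort the gaps between consecutive numbers as $g_1\le\dots\le g_{m-1}$, and let $G_j=g_1+\dots+g_j$. A difference $\Delta$ is the sum of a subset of the gaps. If $G_{j-1}<\Delta\le G_j$, the subset contains an index that is at least $j$. Hence $2\Delta>G_{j-1}+g_j=G_j$. ∎

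**Definition 2.3.** For $\gamma\ge1$, let
$$\nu=\min\{n,\sqrt\gamma\},\qquad N_n(\gamma)=\nu\ln(e\gamma/\nu^2).$$
Let $R_n(\theta)$ be the solution $R\ge 1$ of $R^2=\theta N_n(R)$.

The function $N_n(\gamma)/\gamma$ is continuous and nonincreasing, and $1\le N_n(\gamma)\le\gamma$. Thus $R_n(\theta)$ is unique and lies in $[1,\theta]$. We also have $\ln\gamma\le3N_n(\gamma)$.

If $n\ge\theta^{1/3}$, then $R_n(\theta)=\theta^{2/3}$. Otherwise $y=R_n(\theta)/n^2\ge 1$ solves $y^2/\ln(ey)=\theta/n^3$. This gives $y\le\theta/n^3\le y^2$, and so
$$R_n(\theta)=\Theta\Big(\sqrt{n\theta\ln(e\theta/n^3)}\Big).$$
All constants hidden in Sections 3 and 4 are absolute.

## 3 Ladder: A Competitive Online Algorithm

### 3.1 Algorithm description

Ladder takes a parameter $\gamma\in[1,\theta]$. Write $a=1/\gamma$ and $N=N_n(\gamma)$. Call an instance *cheap* if $\mathrm{OPT}\le L+a(U-L)$. On any other instance, a cost of $O(U)$ already gives ratio $O(\gamma)$.

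Let $Y$ be the set of points within distance $a(U-L)$ of the start, and put
$$c=\max_{u\in Y}c_u,\qquad \sigma=\min\{1,(cT-1)^+\}.$$
The horizon is *short* if $T\le\gamma/\nu$, and *long* otherwise.

**Menus.** The menu of a slot contains the idle action and one action for each $u\in Y$. That action does the largest amount of work in $\{c_u\}\cup(a\mathbb Z\cap[0,c_u])$ whose excess is at most $2a$. Since prices are at most $1$, every menu action at $u$ is either full or has excess greater than $a$.

Let $I=\lceil\log_2(1+T/\nu)\rceil$. The *nominal cost* $f$ of a menu action is its excess rounded down to an element of $\{0\}\cup\{2a\,2^{-i}:0\le i\le I\}$.

**Bidders.** Let $g$ be the least positive difference in the set $W=\{c_u:u\in Y\}\cup(a\mathbb Z\cap[0,1])$. Set $\delta=g$ for a short horizon and $\delta=\max\{g,a\nu\sigma\}$ for a long one.

There are simulated bidders $\ell=0,\dots,\ell_{\max}$, where $\ell_{\max}$ is the least $\ell\ge0$ with $2^\ell\delta>\sigma$. In each slot, bidder $\ell$ picks a menu action maximizing
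$$x-\zeta_\ell f,\qquad\text{where }\zeta_\ell=2^\ell\delta/(3a).$$
A bidder is *active* in a slot if its picks in earlier slots have total nominal cost below $6a$.

> **Algorithm 1 (Ladder).** In slot $t$:
>
> 1. Copy the pick of the lowest active bidder. If none is active, choose the idle action.
> 2. If the horizon is long, *top up* the first $\lceil a\nu T\rceil$ slots in which Step 1 does less than $1/T$ work. A top-up replaces the action by work $y=\min\{c,2/T\}$. It uses the current point if that point has throughput at least $y$, and a fastest point of $Y$ otherwise.
> 3. If the chosen action would leave more than $c_{\max}(T-t)$ work, *fall back*: from this slot on, run at full speed at a fastest point of $X$. Otherwise execute the action.
>
> Stay in place while idle, and stop when the total work is exactly $1$.

Step 3 guarantees feasibility. The amounts of work chosen in Steps 1 and 2 depend only on the prices, so we regard them as defined for all $T$ slots.

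### 3.2 Main results

**Theorem 3.1.** *With $\gamma=R_n(\theta)$, Ladder is $O\big(R_n(\theta)+(D+\tau)/L\big)$-competitive for every metric, set of throughputs, and deadline.*

**Theorem 3.2.** *For all $n\ge4$ and $\theta>1$, there are throughputs and a deadline for which every randomized algorithm has competitive ratio $\Omega(R_n(\theta))$, even when $D=\tau=0$.*

By Lemma 2.1, the lower bound survives on every metric with $D+\tau=O(L)$. Thus $\Theta(R_n(\theta))$ is the optimal ratio over all instances with $D+\tau=O(LR_n(\theta))$, for deterministic and randomized algorithms alike.

### 3.3 Proof overviews

Full proofs appear in Appendix A. The upper bound rests on two lemmas.

**Lemma 3.3.** *On a cheap instance, the actions chosen by Steps 1 and 2 do total work at least $1$.*

**Lemma 3.4.** *On every instance, the actions copied in Step 1 have total excess $O(aN)$, and the top-ups have total work at most $4a\nu$.*

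A bidder becomes inactive only after spending twice as much as a rounded offline schedule. The extra work it buys covers everything that the next, more frugal bidder can miss. With a short horizon, Lemma 2.2 shows that few bidders are ever copied. With a long horizon, top-ups are affordable and remove the need for most bidders.

For Theorem 3.2, the adversary offers $\Omega(N_n(\gamma))$ speed-ups of geometrically increasing size, each with excess of order $1/\gamma$. Any one of them may decide whether the remaining work fits on a cheap point in the last slot.

## 4 A Learning-Augmented Algorithm

### 4.1 Algorithm description

*Advised Ladder* inserts one instruction before Step 3. If the advice's total cost through the current slot is at most $\gamma L/N$, and the advised action does more work than the chosen action, it chooses the advised action instead.

### 4.2 Main results

**Theorem 4.1.** *For every $\gamma\in[R_n(\theta),\theta]$, Advised Ladder is $O\big(\theta N_n(\gamma)/\gamma+(D+\tau)/L\big)$-consistent and $O\big(\gamma+(D+\tau)/L\big)$-robust.*

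**Theorem 4.2.** *Let $n\ge4$, $D=\tau=0$, and $1\le\gamma\le\theta/8$. If a randomized algorithm is $\alpha$-consistent and $\gamma$-robust on all $n$-point instances, then*
$$\alpha\gamma\ \ge\ 2^{-13}\,\theta N_n(\gamma).$$

For $n\ge\sqrt\theta$, the optimal frontier is therefore $\gamma=\Theta((\theta/\alpha)^2)$ for $\sqrt\theta\le\alpha\le\theta^{2/3}$, up to constants in both parameters. Consistency $O(\sqrt\theta)$ already forces robustness $\Omega(\theta)$. That is the order of the guarantee obtained by ignoring prices altogether.

### 4.3 Proof overviews

The added instruction never reduces work, so Lemma 3.3 still applies. For the lower bound, the advice recommends skipping every speed-up in the construction for Theorem 3.2. Appendix B gives the details.

## 5 Sharp Constants for Long Workloads

The instances behind Theorem 3.2 have few slots and finely tuned throughputs. We now fix the relative speeds and let the workload span many slots.

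A *profile* is a set $E=\{\varepsilon_0,\dots,\varepsilon_{n-1}\}$ with $1=\varepsilon_0>\dots>\varepsilon_{n-1}>0$. The throughputs are $c$ and $(1-\varepsilon_i)c$ for $i\ge1$, while $\varepsilon_0=1$ represents idling. A statement holds *for long workloads* if it holds whenever $c$ is small enough and $cT$ is large enough, with the other parameters fixed. Define
$$h(q)=\max_{\varepsilon\in E}\ \varepsilon(1-q\varepsilon)^+ .$$

### 5.1 Algorithm description

Given a target ratio $\rho>1$, let
$$\psi(z)=\max\Big\{c,\ \min\Big\{1,\ \max_{\varepsilon\in E}\frac{\varepsilon-z}{\rho\varepsilon^2}\Big\}\Big\}.$$
Here $f$ denotes the unrounded excess of an action with work $x$. The *$\lambda$-best* action is the idle or full action that maximizes $\lambda x-f$, with ties broken toward more work. After $t$ slots, the *slack* $S$ is $c(T-t)$ minus the remaining work.

> **Algorithm 2 (Bid-and-Pace).** Start with $z=0$, and stop when the total work is exactly $1$.
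>
> 1. *Bid.* While $S\ge z+c$, play the $\psi(z)$-best action and increase $z$ by $f/\psi(z)$.
> 2. *Pace.* Freeze $z$ and $\lambda=\psi(z)$. A slot has type $\varepsilon\in E\cup\{0\}$ if its $\lambda$-best action does work $(1-\varepsilon)c$. If $\varepsilon\le z$, play that action. Otherwise, in the $j$th slot of type $\varepsilon$, play it if $\lfloor jz/\varepsilon\rfloor>\lfloor(j-1)z/\varepsilon\rfloor$, and run the fastest point at full speed if not.

### 5.2 Main results

**Theorem 5.1.** *Let $\rho>1$ and $b=(\rho-1)/(\theta-1)$. The following hold for long workloads on every metric.*

1. *If $\int_0^1h(\rho p)\,dp<b$, then Bid-and-Pace is $\big(\rho+2(D+\tau)/L\big)$-competitive.*
2. *If $\int_0^1(h(\rho p)-b)^+\,dp>b$, then no randomized algorithm is $\rho$-competitive. This holds even if the algorithm only has to complete one unit of work in expectation.*

Let $\rho_E(\theta)$ be any limit point of the optimal deterministic or randomized ratio as $c\to0$ and $cT\to\infty$.

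**Corollary 5.2.** *Let $\theta\to\infty$ with $D+\tau=o(\sqrt{UL})$. For each fixed profile,*
$$\rho_E(\theta)\sim\sqrt{\frac\theta2\Big(1+\sum_{i=1}^{n-1}\frac{\varepsilon_{i-1}-\varepsilon_i}{\varepsilon_{i-1}+\varepsilon_i}\Big)} .$$
*Moreover, $\sup_E\rho_E(\theta)\sim\sqrt{\theta\ln\theta/8}$.*

A single speed recovers the classical $\sqrt{\theta/2}$. For $\varepsilon_i=\xi^i$ with $\xi$ small, all throughputs lie within a factor $1-\xi$ of each other, yet the constant approaches $\sqrt{n/2}$.

This rules out a bound of $O(\log n)\eta$ even when the deadline is enforced only in expectation. It also does so when the final rush takes a vanishing fraction of the horizon, as assumed in [6]. The proofs appear in Appendix C.

## 6 Conclusion

Unequal throughputs make SOAD harder even when movement is free. They raise the worst-case ratio from $\sqrt\theta$ to $\theta^{2/3}$, and their effect on long workloads has a closed form.

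Several questions remain. Our worst-case lower bound does not cover two or three points. We have not determined the optimal dependence on $D$ and $\tau$ when these exceed $LR_n(\theta)$. We have also not measured the effect on real price traces.

## References

[1] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Learning-augmented competitive algorithms for spatiotemporal online allocation with deadline constraints. *POMACS* 9(1), 2025. arXiv:2408.07831.

[2] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

[3] J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55, 2009.

[4] A. Lechowicz et al. The online pause and resume problem: Optimal algorithms and an application to carbon-aware load shifting. arXiv:2303.17551.

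[5] A. Lechowicz et al. Online conversion with switching costs: Robust and learning-augmented algorithms. arXiv:2310.20598.

[6] A. Lechowicz et al. Chasing convex functions with long-term constraints. *ICML*, 2024. arXiv:2402.14012.

[7] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[8] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[9] Z. Wu et al. Can't be late: Optimizing spot instance savings under deadlines. *NSDI*, 2024.

[10] N. Bhuyan, R. Bhatia, M. Kodialam, T. V. Lakshman. Exploiting spot instances for time-critical cloud workloads using optimal randomized strategies. arXiv:2601.14612.

[11] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

[12] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 34, 2009.

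## Appendix A. Proofs for Section 3

Write $(f_{t,\ell},x_{t,\ell})$ for the nominal cost and work of bidder $\ell$'s pick in slot $t$, and $x_t$ for the work chosen in Step 1.

For $\ell<\ell'$, optimality of the two picks gives
$$\zeta_\ell(f_{t,\ell}-f_{t,\ell'})\ \le\ x_{t,\ell}-x_{t,\ell'}\ \le\ \zeta_{\ell'}(f_{t,\ell}-f_{t,\ell'}).\tag{1}$$
Hence both $f_{t,\ell}$ and $x_{t,\ell}$ are nonincreasing in $\ell$. In particular, $x_t\ge x_{t,\ell}$ whenever bidder $\ell$ is active.

### A.1 Proof of Lemma 3.3

On a cheap instance the optimum stays in $Y$ and has excess at most $a$. In particular, $cT\ge1$.

Apply Lemma 2.1 to the optimum, and replace each working action by the menu action at the same point. Full actions do not change. The partial action becomes either full or an action with excess in $(a,2a]$, so its work does not decrease.

This gives menu actions with nominal costs $f_t^*$ and work $x_t^*$ such that
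$$\sum_tf_t^*\le3a,\qquad\sum_tx_t^*\ge1.$$
Whenever bidder $\ell$ is active,
$$x_t-x_t^*\ \ge\ \zeta_\ell(f_{t,\ell}-f_t^*).\tag{2}$$
We distinguish three cases according to the last slot.

**Case 1: no bidder is active in slot $T$.** Sum (2) for $\ell=\ell_{\max}$ over the slots in which that bidder is active. The sum is at least $\zeta_\ell(6a-3a)=2^\ell\delta>\sigma$. It is also at most $\sum_{t\le T}(c-x_t^*)\le cT-1$. Therefore $\sigma=1$, and $\sum_tx_t>1$.

**Case 2: the lowest active bidder in slot $T$ is $\ell\ge1$.** While bidder $\ell-1$ is active, (2) gives
$$x_t-x_t^*\ge\zeta_{\ell-1}f_{t,\ell-1}-\zeta_\ell f_t^*.$$
In the remaining slots it gives $x_t-x_t^*\ge-\zeta_\ell f_t^*$. Summing, we obtain
$$\sum_t(x_t-x_t^*)\ge6a\zeta_{\ell-1}-3a\zeta_\ell=0.$$

**Case 3: bidder $0$ is always active.** If $\delta=g$, then $2a\zeta_0<g$. Bidder $0$ therefore picks the largest work on each menu, and $x_t\ge x_t^*$ for all $t$.

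Otherwise the horizon is long and $\delta=a\nu\sigma$. Summing (2) gives $\sum_tx_t\ge1-a\nu\sigma$. Each top-up adds at least $y-1/T=\sigma/T$ work, so $\lceil a\nu T\rceil$ top-ups cover the shortfall. If fewer top-ups occur, every slot does at least $1/T$ work after Step 2.

Since $y\ge1/T$, top-ups never reduce work. This proves the lemma in all three cases. ∎

### A.2 Proof of Lemma 3.4

Top-ups occur only when $a\nu T>1$. Their total work is then at most $2a\nu T\cdot2/T=4a\nu$.

The nominal cost incurred while copying any one bidder is at most $8a$. The excess of an action is at most twice its nominal cost plus $2a2^{-I}$, and $2a2^{-I}T\le2a\nu$. It therefore suffices to show that $O(N)$ bidders are ever copied.

With a long horizon, there are at most $2+\log_2(1/(a\nu))=O(N)$ bidders in total. With a short horizon and $\nu=\sqrt\gamma$, there are only $T\le\nu=N$ slots.

In the remaining case, $\nu=n$ and $T\le\gamma/n$, so $I=O(\ln(e\gamma/n^2))$. If bidder $\ell\ge1$ is copied, then it is active at a time when bidder $\ell-1$ is not. Thus $f_{t,\ell-1}>f_{t,\ell}$ for some $t$, and this difference lies in $[2a2^{-I},2a]$. By (1), the number $\Delta=x_{t,\ell-1}-x_{t,\ell}$ is a positive difference in $W$, and
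$$\Delta\ \le\ 2a\zeta_\ell\ \le\ 2^{I+1}\Delta .$$

Differences $\Delta\in[a,1]$ account for at most $\log_2\gamma+I+2$ values of $\ell$. A difference below $a$ arises among the throughputs and their neighbors in $a\mathbb Z$, which form a set of at most $3n$ reals. By Lemma 2.2, these differences account for at most $3n(I+3)$ values of $\ell$. The total is $O(N)$. ∎

### A.3 Total cost and proof of Theorem 3.1

The next lemma covers both versions of Ladder. Let $A$ be the largest cost of a prefix of the advice that does not exceed $\gamma L/N$. Without advice, let $A=0$.

**Lemma A.1.** *If the algorithm does not fall back, its cost is at most $L+O(aNU+NA+D+\tau)$. In all cases its cost is $O(U)$. It does not fall back if the work chosen before Step 3 sums to at least $1$ over the $T$ slots.*

*Proof.* If the chosen work sums to at least $1$, the work remaining after slot $t$ is at most the work chosen for later slots. That amount is at most $c_{\max}(T-t)$, which proves the last claim.

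Before any fallback, the service cost is at most $L+O(aNU)+A$, by Lemma 3.4. Changes in the rate of work cost at most $2\tau$ overall.

To bound movement, list the starting point followed by the locations of the working slots before any fallback. Deleting an entry shortens this path by at most twice the entry's distance from its predecessor. We delete entries in three rounds.

1. Delete the top-ups, from last to first. Each is at its predecessor's location, or its predecessor has throughput below $y$. The distance is therefore at most $Dy$.
2. Delete the full menu actions. Such an action at $u$ is within distance $Dc_u$ of every point.
3. Delete the partial menu actions. Each has excess greater than $a$, so there are $O(N)$ of them. Each lies in $Y$, and its predecessor lies in $Y$ or within distance $A$ of the start. The distance is therefore at most $2aU+A$.

The work chosen for the executed slots totals at most $2$, counting the last slot before truncation. The first two rounds thus save at most $4D$. The third saves $O(N(aU+A))$. What remains is a subsequence of the advice's path, and has length at most $A$. This proves the first claim.

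A fallback adds at most $U+D$. Finally, $aN\le1$, $NA\le\gamma L\le U$, and $D+2\tau\le U$, so the cost is always $O(U)$. ∎

*Proof of Theorem 3.1.* Take $\gamma=R_n(\theta)$, so that $aNU=\gamma L$. On a cheap instance, Lemmas 3.3 and A.1 give cost $O(\gamma L+D+\tau)$, while $\mathrm{OPT}\ge L$. On any other instance the cost is $O(U)$, while $\mathrm{OPT}>U/\gamma$. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.2.** *Let $n\ge4$, $D=\tau=0$, and $1\le\gamma\le\theta/8$. There is a finite family of instances with advice, sharing the same throughputs and deadline, with the following property. Every randomized algorithm that is $\gamma$-competitive on the family pays at least $2^{-13}UN_n(\gamma)/\gamma$ in expectation on some member with $\mathrm{ADV}=\mathrm{OPT}=L$.*

*Proof.* **Parameters.** Set
$$k=\lceil\nu/4\rceil,\qquad r=1+\lfloor\log_8(\gamma/\nu^2)\rfloor,\qquad M=kr,$$
$$H=2k4^r,\qquad s=\frac1{4H},\qquad v=\frac1{64\gamma}.$$
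Then $k\le\min\{n-3,\nu\}$ and $r\ge\frac14\ln(e\gamma/\nu^2)$, so $M\ge N_n(\gamma)/16$. Also $k^2r4^r\le\nu^28^r\le8\gamma$, which is equivalent to $Mv\le s$.

Let $G_m=4^{m-M-1}$ for $0\le m\le M$, and let $\omega_j=G_{(j-1)r}$ for $1\le j\le k$.

**Points.** We use the following points.

- A *fast* point has throughput $1$.
- A *half* point has throughput $1/2$.
- A *base* point has throughput $s$.
- For $j=1,\dots,k$, point $j$ has throughput $s+\omega_j<1/2$.

Any further points have throughput $s$. The deadline is $T=H+1$. Every price not specified below equals $1$.

**Blocks.** For $0\le m<M$, write $m=(j-1)r+i$ with $0\le i<r$. Then $4^i\omega_j=G_m$.

- *Offer block $m$* has $4^i$ slots. The base point has price $0$, and point $j$ has price $v/(4^i(s+\omega_j))\le1$. Using point $j$ throughout has excess $v$ and gains $G_m$ work over the base point.
- *Gift block $m$* has $3\cdot4^i$ slots, in which point $j$ has price $0$. Using it throughout gains $3G_m$ work over the base point.

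**Instances.** Prefix $m$ consists of offer blocks $0,\dots,m$, followed by gift blocks $m,\dots,M-1$. These occupy at most $4k4^r/3\le H$ slots. We pad the prefix to $H$ slots with slots in which the base point has price $0$.

Each slot of the prefix has exactly one point of price $0$. Using these points in full does work
$$Hs+3\sum_{m'=m}^{M-1}G_{m'}=\tfrac14+G_M-G_m=\tfrac12-G_m.\tag{3}$$

In the last slot, *easy instance $m$* gives the fast point price $0$, and *hard instance $m$* gives the half point price $0$. In both, the advice uses the zero-price point in each of the first $H$ slots and finishes at the fast point.

On easy instances, $\mathrm{ADV}=\mathrm{OPT}=L$. On hard instance $m$, accepting offer $m$ brings (3) up to $1/2$, so $\mathrm{OPT}\le L+v(U-L)$.

**Analysis.** Suppose the algorithm has expected excess at most $Mv/8$ on every easy instance. On easy instance $M-1$, some offer block $m$ then has expected excess at most $v/8$. The same holds on prefix $m$, because the prices and advice agree through that block.

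By Markov's inequality, the excess in offer block $m$ exceeds $v/2$ with probability at most $1/4$. The excess in the whole of prefix $m$ reaches $s$ with probability at most $Mv/(8s)\le1/8$. Thus, with probability at least $5/8$, neither event occurs.

In that case the algorithm never does work $s$ or more at price $1$ during the prefix. It can therefore gain over (3) only by using the offered points.

The offer blocks before $m$ give a total gain below $G_m/3$. In offer block $m$, a slot at point $j$ with work $x\in(s,s+\omega_j]$ has excess
$$\frac{vx}{4^i(s+\omega_j)}\ \ge\ \frac{v(x-s)}{4^i\omega_j}\ =\ \frac{v(x-s)}{G_m}.$$
The gain in this block is therefore at most $G_m/2$.

By (3), more than $1/2$ of the work remains for the last slot. Only the fast point can complete it, and on the hard instance its price is $1$. The expected cost on that instance is thus at least $5U/16$.

On the other hand, $\gamma\cdot\mathrm{OPT}\le\gamma L+U/64\le9U/64$. This contradicts $\gamma$-competitiveness.

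Hence some easy instance has expected cost at least
$$L+(U-L)\frac{Mv}8\ \ge\ U\frac{Mv}8\ \ge\ 2^{-13}\,\frac{UN_n(\gamma)}\gamma.\qquad∎$$

*Proof of Theorem 3.2.* Write $R=R_n(\theta)$ and set $\gamma=2^{-14}R$. If $\gamma<1$, there is nothing to prove. Otherwise $1\le\gamma\le\theta/8$, and Lemma A.2 applies. A $\gamma$-competitive algorithm on its family would have ratio at least
$$2^{-13}\,\theta\frac{N_n(\gamma)}\gamma\ \ge\ 2^{-13}\,\theta\frac{N_n(R)}R\ =\ 2\gamma,$$
which is a contradiction. ∎

## Appendix B. Proofs for Section 4

*Proof of Theorem 4.1.* Let $\alpha=\theta N/\gamma$. Since $R_n(\theta)\le\gamma\le\theta$, we have $N\le\alpha\le\gamma$. Also $aNU=\alpha L$, and the cutoff $\gamma L/N$ equals $U/\alpha$.

For consistency, first suppose $\mathrm{ADV}\le U/\alpha$. The chosen work is then at least the advised work in every slot, so there is no fallback. Lemma A.1 bounds the cost by $O(\alpha L+N\cdot\mathrm{ADV}+D+\tau)$, and $\mathrm{ADV}\ge L$. If instead $\mathrm{ADV}>U/\alpha$, the cost is $O(U)=O(\alpha\cdot\mathrm{ADV})$.

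For robustness, Lemma 3.3 shows that there is no fallback on a cheap instance. Since $NA\le\gamma L$, the cost is $O(\gamma L+D+\tau)$. On any other instance the cost is $O(U)=O(\gamma\cdot\mathrm{OPT})$. ∎

*Proof of Theorem 4.2.* Apply $\alpha$-consistency to the instance supplied by Lemma A.2. ∎

## Appendix C. Proofs for Section 5

The choice of $b$ gives, for every $e^*\ge0$,
$$L+(U-L)(\rho e^*+b)=\rho\big(L+(U-L)e^*\big).\tag{4}$$

### C.1 Proof of Theorem 5.1, part 1

Call $w=c-x$ the *loss* of an action. The slack starts at $S_0=cT-1$ and falls by the loss in each slot. A schedule is feasible exactly when its total loss is at most $S_0$.

**Bidding.** Comparison with the idle action shows that each increment of $z$ is at most $x\le c$. Hence $z$ never exceeds the work chosen so far, and $S-z$ falls by at most $c$ per slot. Thus $S\ge z\ge0$ throughout this phase, and the workload is completed if the phase lasts until the deadline.

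The excess in this phase is at most a left Riemann sum of the nonincreasing function $\psi\le1$. This sum has mesh at most $c$ and ranges over part of $[0,1+c]$. Computing the integral by level sets gives
$$\int_0^\infty\min\Big\{1,\max_{\varepsilon\in E}\frac{(\varepsilon-z)^+}{\rho\varepsilon^2}\Big\}dz=\int_0^1h(\rho p)\,dp .$$
The excess while bidding is therefore at most $\int_0^1h(\rho p)\,dp+3c$.

**The transition.** Suppose pacing begins after slot $t$ with work still remaining. Then $z<1$ and $z\le S<z+c$. The remaining capacity $Q=c(T-t)$ satisfies
$$Q\le S+1-z<1+c.$$

We claim that $\lambda<1$. Otherwise every earlier threshold was $1$, so by the tie-breaking rule the algorithm never idled. Let $s_{\min}c$ be the lowest throughput. The workload is unfinished, so $ct<1/s_{\min}$. This gives $cT<2+1/s_{\min}$, which fails for long workloads.

The definition of $\psi$ now gives
$$1-z/\varepsilon\le\rho\lambda\varepsilon\qquad\text{for all }\varepsilon\in E.\tag{5}$$

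**Pacing.** For the analysis, continue the pacing rule through slot $T$. Let $n_\varepsilon$ count the slots of type $\varepsilon$.

For $\varepsilon>z$, the algorithm plays the $\lambda$-best action in $\lfloor n_\varepsilon z/\varepsilon\rfloor$ of these slots, and has no loss in the others. Every type thus has average loss at most $cz$ per slot. The total loss is at most
$$zQ\le z+z(S-z)\le S,$$
so the deadline is met.

By (5), the $\lambda$-best action is rejected in at most $\rho\lambda\varepsilon n_\varepsilon+1$ slots of type $\varepsilon$. Each such slot has excess at most $c$.

Let $m_t$ be the minimum of $f+\lambda w$ over all actions in slot $t$. By linearity, the $\lambda$-best action attains it. Since $\rho>1$, the excess while pacing is at most $\rho\sum_{\text{pacing}}m_t+nc$.

**The optimum.** Let $e^*$ be the excess of the optimum. Its total loss is at most $S_0$, so
$$e^*\ge\sum_tm_t-\lambda S_0.$$
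Consider a bidding slot with threshold $\lambda_t\ge\lambda$, in which the algorithm's action has excess $f_t$ and loss $w_t$. Then
$$m_t\ \ge\ \lambda\min(f/\lambda_t+w)\ =\ \lambda(f_t/\lambda_t+w_t).$$
These lower bounds sum to $\lambda(z+S_0-S)$. It follows that
$$\sum_{\text{pacing}}m_t\le e^*+\lambda(S-z)\le e^*+c.$$

The algorithm's total excess is therefore at most
$$\rho e^*+\int_0^1h(\rho p)\,dp+(\rho+n+3)c.$$
For small $c$ this is at most $\rho e^*+b$. Only the last working slot can be partial, so (4) and Lemma 2.1 complete the proof. ∎

### C.2 Proof of Theorem 5.1, part 2

Fix an integer $K$, and let $p_i=1-i/K$ for $1\le i\le K$. A *period* consists of $\lceil1/c\rceil$ slots. For $\varepsilon\in E\cup\{0\}$, instance $(i,\varepsilon)$ has three stages.

1. It begins with $i$ periods, in which all points have prices $p_1,\dots,p_i$ respectively.
2. All prices then equal $1$ until the final period.
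3. In the final period, the point of throughput $(1-\varepsilon)c$ has price $0$ and the others have price $1$. For $\varepsilon=1$, all prices equal $1$.

An offline schedule can do work $\varepsilon$ in period $i$ and finish at price $0$. Its excess is $p_i\varepsilon$, and its movement and switching cost is $O(c)$. Constants here may depend on the fixed parameters. By (4), a $\rho$-competitive algorithm has expected excess at most $\rho p_i\varepsilon+b+O(c)$.

Let $z_i$ and $y_i$ be its expected work in the first and second stages. Neither depends on $\varepsilon$. Instance $(i,0)$ gives $y_i\le b+O(c)$.

For $\varepsilon\in E$, let $P$ be the work done at price $1$ in the final period. This work occupies at least $P/c$ slots. The total work in the final period is therefore at most
$$P+(1-\varepsilon)(1+c-P)\le1-\varepsilon+\varepsilon P+c.$$

Completion in expectation and competitiveness now give, respectively,
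$$z_i+y_i+\varepsilon\,\mathbb E[P]\ge\varepsilon-c,\qquad y_i+\mathbb E[P]\le\rho p_i\varepsilon+b+O(c).$$
Eliminating $\mathbb E[P]$, we obtain
$$z_i\ \ge\ \varepsilon(1-\rho p_i\varepsilon)-\varepsilon b-(1-\varepsilon)y_i-O(c).$$
Use the bound on $y_i$ and maximize over $\varepsilon$. Since $z_i\ge0$, this yields
$$z_i\ge(h(\rho p_i)-b)^+-O(c).$$

On instance $(K,0)$, the expected work in the first $i$ periods is also $z_i$. With $z_0=0$, its expected excess satisfies
$$b+O(c)\ \ge\ \sum_{i=1}^Kp_i(z_i-z_{i-1})\ =\ \frac1K\sum_{i=1}^{K-1}z_i\ \ge\ \frac1K\sum_{i=1}^{K-1}(h(\rho p_i)-b)^+-O(c).$$
Choose $K$ so large that the last Riemann sum exceeds $b$. This is a contradiction once $c$ is small and the horizon contains $K+1$ periods. ∎

### C.3 Proof of Corollary 5.2

After multiplication by $\rho$, the two conditions in Theorem 5.1 compare $\rho b$ with
$$\int_0^\rho h(q)\,dq\qquad\text{and}\qquad\int_0^\rho(h(q)-b)^+\,dq.$$
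The additive term $2(D+\tau)/L$ is $o(\sqrt\theta)$.

**A fixed profile.** Put $\rho=\kappa\sqrt\theta$. Then $\rho b\to\kappa^2$ and $b\to0$, and both integrals tend to $J=\int_0^\infty h(q)\,dq$. Hence $\rho_E(\theta)\sim\sqrt{J\theta}$.

To compute $J$, add the lines $\varepsilon_i-q\varepsilon_i^2$ to the upper envelope in order of $i$. The first encloses area $1/2$.

Line $i$ overtakes line $i-1$ at $q=1/(\varepsilon_{i-1}+\varepsilon_i)$, and these crossing points increase with $i$. Line $i$ therefore adds a triangle with base $1/\varepsilon_i-1/\varepsilon_{i-1}$ and height $\varepsilon_{i-1}\varepsilon_i/(\varepsilon_{i-1}+\varepsilon_i)$. Its area is
$$\frac12\cdot\frac{\varepsilon_{i-1}-\varepsilon_i}{\varepsilon_{i-1}+\varepsilon_i}.$$
Summing these areas gives the stated formula.

**The worst profile.** Put $\rho=\kappa\sqrt{\theta\ln\theta}$, so that $\rho b\sim\kappa^2\ln\theta$. Every profile satisfies $h(q)\le\min\{1,1/(4q)\}$. Thus
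$$\int_0^\rho h(q)\,dq\ \le\ \tfrac14(1+\ln4\rho)\ \sim\ \tfrac18\ln\theta.$$

For the reverse bound, take the equally spaced profile $E=\{1/K,2/K,\dots,1\}$ with $K=\lceil\theta\rceil$. For $q\ge1/2$, some element of $E$ is within $1/K$ of $1/(2q)$. Since
$$\varepsilon-q\varepsilon^2=\frac1{4q}-q\Big(\varepsilon-\frac1{2q}\Big)^2,$$
we get $h(q)\ge1/(4q)-q/K^2$.

For large $\theta$ we have $1/b\le\min\{\rho,K\}$. Integrating over $[1/2,1/b]$ gives
$$\int_0^\rho(h(q)-b)^+\,dq\ \ge\ \tfrac14\ln(2/b)-\tfrac32\ \sim\ \tfrac18\ln\theta.$$
The critical value is therefore $\kappa^2=1/8$. ∎
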